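\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[headings]{fullpage}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{mydef}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Reach}{\mathcal{R}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ad}{ad}

\title[Critical control amplitudes at second order]{Critical Control Amplitudes for Small-Time Local Controllability at Second Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Giraldi, Lissy, Moreau and Pomet (\texttt{arXiv:1707.01298}) showed that a two-link magnetic micro-swimmer can be small-time locally controllable with controls of some amplitude $q>0$, a property they call STLC($q$), without being so with small controls. One of its control fields vanishes at the equilibrium; we call such controls parametric. For smooth control-affine systems of any dimension, with the parametric controls and the other ones bounded separately, we determine what the quadratic approximation says about STLC($q$) for $q>0$. It defines two numbers $q_-\le q_+$ in $[0,\infty]$: no such system with this approximation is STLC($q$) if $q<q_-$, all of them are if $q\ge q_+$, and both cases occur in between. The main step shows that every obstruction in the quadratic approximation has the same normal form as that of the swimmer. For rational approximations and the usual norms, $q_+$ is algebraic or infinite, and every nonnegative real algebraic number occurs.
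\end{abstract}

\maketitle

\section{Systems with parametric controls}

The two-link magneto-elastic micro-swimmer can be steered near its straight configuration in arbitrarily short time by a strong enough magnetic field \cite{GP}, but in general not by a weak one \cite{Add}. We look for the amplitude that is needed in a general system
\begin{equation}\label{sys}
\dot z=f(z,u,v),
\end{equation}
where:
\begin{itemize}
\item $z\in\RR^n$ is the state;
\item $(u,v)\in\RR^m\times\RR^k$ is the control, and its amplitude is $\max\{|u|,\|v\|\}$ for given norms on $\RR^m$ and $\RR^k$;
\item $f$ is smooth, affine in $v$, and $f(0,0,v)=0$ for every $v$.
\end{itemize}
We call $u$ the \emph{ordinary} control and $v$ the \emph{parametric} control. The main case is
\begin{equation}\label{aff}
\dot z=g_v(z)+\sum_{i=1}^m u_if_i(z),\qquad g_v=g_0+\sum_{j=1}^k v_j\,g^j,
\end{equation}
where $g_v(0)=0$ for all $v$, $m\ge1$, and $f_1(0),\dots,f_m(0)$ are linearly independent. Any control-affine system whose drift vanishes at $0$, and whose control fields do not all vanish there, takes this form after a linear change of controls. For the swimmer, $n=4$, $u=H_\perp$ and $v=H_\parallel$.

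Let $A_v=\partial_zf(0,0,v)$ and $B_v=\partial_uf(0,0,v)$. Let $X$ be the smallest subspace of $\RR^n$ that contains the ranges of all the $B_v$ and is stable under all the $A_v$. Choose a complement $Y$, and let $\pi$ be the projection on $Y$ along $X$. Set $F_v=\pi A_v|_Y$, so that $\pi A_v=F_v\pi$. Let $Q_v$ be the term of degree two in the Taylor expansion of $(x,u)\mapsto\pi f(x,u,v)$ on $X\times\RR^m$. The quadratic approximation, or \emph{model}, of \eqref{sys} is the system
\begin{equation}\label{model}
\dot x=A_vx+B_vu,\qquad \dot y=F_vy+Q_v(x,u)
\end{equation}
on $X\times Y$. Indeed, writing $z=\lambda x+\lambda^2y$ and replacing $u$ by $\lambda u$ turns \eqref{sys} into
\begin{equation}\label{resc}
\dot x=A_vx+B_vu+\OO(\lambda),\qquad \dot y=F_vy+Q_v(x,u)+\OO(\lambda),
\end{equation}
whose right-hand side is smooth in all variables, $\lambda=0$ included. The parametric control is not rescaled, and will not be assumed small.

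More generally, we call model any system \eqref{model} in which $x,u,y$ range over finite-dimensional spaces $X,U,Y$, the linear maps $A_v,B_v,F_v$ and the quadratic map $Q_v$ are affine in $v$, and
\begin{equation}\label{min}
X\ \text{is spanned by the ranges of the products}\ A_{a_1}\cdots A_{a_j}B_{a},
\end{equation}
with $j\ge0$ and $a,a_1,\dots,a_j\in\RR^k$. A model is a system of type \eqref{sys}, and is its own model. The model of a system of type \eqref{aff} is again of type \eqref{aff}.

\section{Controllability notions and obstructions}

\begin{mydef}[STLC($q$), after \cite{Add}]
Let $q\ge0$. System \eqref{sys} is \emph{STLC($q$)} if each $\eps>0$ admits a $\delta>0$ with the following property: whenever $|z_0|,|z_1|<\delta$, some measurable control of amplitude at most $q+\eps$ steers $z_0$ to $z_1$ in time $\eps$.
\end{mydef}

It is convenient to have a version in which the ordinary control is small.

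\begin{mydef}[STLC($V$)]
Let $V\subset\RR^k$ be nonempty and compact. System \eqref{sys} is \emph{STLC($V$)} if the same property holds with the constraints $|u|\le\eps$ and $\dist(v,V)\le\eps$. It is so \emph{with square-root cost} if one can also require $|u|\le K_\eps(|z_0|+|z_1|)^{1/2}$, with $K_\eps$ independent of $z_0$ and $z_1$.
\end{mydef}

We write $V_q=\{\|v\|\le q\}$. Clearly STLC($V_q$) implies STLC($q$).

The argument of \cite{Add} rests on coordinates in which one variable increases like the square of the angle between the links, up to terms that are negligible in small time. The next definition isolates that structure.

\begin{mydef}[Obstruction]\label{def-obs}
An \emph{obstruction} of the model \eqref{model} on a set $V\subset\RR^k$ consists of
\begin{itemize}
\item surjective linear maps $x\mapsto\xi\in\Xi$, $(x,u)\mapsto w\in W$ and $\rho:Y\to H$,
\item a quadratic map $S:X\to H$ and a nonzero covector $p\in H^*$,
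\end{itemize}
all independent of $v$, with two properties. First, $\xi$ and $\eta=\rho y+S(x)$ satisfy
\begin{equation}\label{nf}
\dot\xi=\hat A_v\xi+\hat B_vw,\qquad \dot\eta=\hat F_v\eta+R_v(\xi,w)
\end{equation}
along all solutions of \eqref{model}, for some linear maps $\hat A_v,\hat B_v,\hat F_v$ and some quadratic map $R_v$, all affine in $v$. Second,
\begin{equation}\label{pos}
\langle p,R_v(0,w)\rangle>0\qquad\text{for all }v\in V\text{ and }w\in W\setminus\{0\}.
\end{equation}
The spaces $\Xi$ and $W$ may be $\{0\}$.
\end{mydef}

Throughout, $K$ stands for constants whose value may change.

\begin{lem}\label{lem-obs}
Suppose that the model has an obstruction on a compact set $V$. For $\eps>0$ small enough, every solution starting at $0$ with $\dist(v,V)\le\eps$ satisfies, whatever the size of $u$,
\[
\langle p,\rho y(T)+S(x(T))\rangle\ge0\qquad\text{for }T\le\eps.
\]
\end{lem}

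\begin{proof}
By compactness, $\langle p,R_v(0,w)\rangle\ge c_0|w|^2$ with $c_0>0$ for $v$ in a neighbourhood of $V$. Gronwall's lemma gives $|\xi(t)|\le K\int_0^t|w|$, hence $\|\xi\|_{L^2(0,T)}\le KT\|w\|_{L^2(0,T)}$. The resolvent of $\hat F_v$ is $I+\OO(T)$. Integrating \eqref{nf} yields $\langle p,\eta(T)\rangle\ge(c_0-KT)\|w\|_{L^2(0,T)}^2$.
\end{proof}

We now introduce the displacements that a model can produce instantaneously. Fix a nonempty bounded open set $\Omega\subset\RR^k$, and consider piecewise constant controls with values in $U\times\Omega$. Let $\Reach_t(a)$ be the closure of the set of points that \eqref{model} reaches from $a$ in time less than $t$. Write $a\rightsquigarrow b$ if $b\in\Reach_t(a)$ for all $t>0$. We shall use three facts freely:
\begin{itemize}
\item if $b\in\Reach_t(a)$ and $b'\in\Reach_s(b)$, then $b'\in\Reach_{t+s}(a)$, by continuity of flows;
\item multiplying $u$ by $\lambda$ changes a solution $(x,y)$ starting at $0$ into $(\lambda x,\lambda^2y)$;
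\item adding $(0,y)$ to the initial point adds $(0,\Phi y)$ to the final one, where the resolvent $\Phi$ of $F_v$ is $I+\OO(t)$ for a duration $t$, uniformly in the control.
\end{itemize}
They imply that
\[
D=\{d\in Y:\ 0\rightsquigarrow(0,d)\}
\]
is a closed convex cone. Let $N=D\cap(-D)$ be the largest subspace it contains. A \emph{stroke} is a solution going from $0$ to a point $(0,d)$, and $d$ is its \emph{displacement}.

\begin{lem}\label{lem-D}
\leavevmode
\begin{enumerate}
\item[(a)] For each $t>0$ there is a piecewise constant $v:[0,t]\to\Omega$ with which $x$ can be steered between any two points of $X$, by a piecewise constant $u$ that depends linearly on these points.
\item[(b)] Each $d\in D$ is a limit of displacements of strokes whose durations tend to $0$.
\item[(c)] $Q_v(0,u)\in D$ for all $v\in\Omega$ and $u\in U$.
\item[(d)] $N$ is stable under all the $F_v$.
\end{enumerate}
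\end{lem}

\begin{proof}
(a) This is the controllability criterion for switched linear systems \cite{SGL}; we recall a proof. For $v$ of duration less than $t$, let $E(v)\subset X$ be the subspace reached from $0$. Call $v$ maximal if $\dim E(v)$ is as large as possible. Extend a maximal $v$ by a constant $a\in\Omega$ during a short time $s$. The extension is maximal, its subspace is $e^{sA_a}E(v)$, and this subspace contains $\int_0^se^{rA_a}B_au\,\dd r$. Dividing by $s\to0$ gives $B_aU\subset E(v)$. Applied to extensions of $v$, this inclusion gives
\[
e^{-s_1A_{a_1}}\cdots e^{-s_jA_{a_j}}B_aU\subset E(v)
\]
for $a,a_i\in\Omega$ and small $s_i\ge0$. Differentiating at $0$ yields $A_{a_1}\cdots A_{a_j}B_aU\subset E(v)$. The product is affine in each parameter, so this holds for all $a,a_i\in\RR^k$, and $E(v)=X$ by \eqref{min}. A constant initial piece brings the duration to $t$.

(b) By (a), a control of duration $t$ sends $(x,y)$ to $(0,\Phi y+\OO(|x|^2))$, with $\Phi=I+\OO(t)$. Apply it to points reached in time less than $t$ that tend to $(0,d)$, and then let $t\to0$.

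(c) The constant control $(u/\sqrt t,v)$ leads in time $t$ to $\bigl(\OO(\sqrt t),\,Q_v(0,u)+\OO(t)\bigr)$.

(d) Let $d\in N$ and $v\in\Omega$. Move by $d/t$, apply the control $(0,v)$ during the time $t$, and move by $-d/t$. This shows that $(0,t^{-1}(e^{tF_v}d-d))\in\Reach_{2t}(0)$. Hence $F_vd\in D$, and likewise $-F_vd\in D$. Since $F_v$ is affine in $v$, the conclusion extends to $v\in\RR^k$.
\end{proof}

\section{The critical amplitudes}

The starting point is the following result.

\begin{prop}[\cite{GP,Add}]\label{prop-old}
Consider the swimmer with links of equal lengths and drag coefficients, anisotropic drag, stiffness $\kappa>0$, and distinct nonzero magnetizations $M_1,M_2$. It is STLC$(2\kappa|M_1+M_2|/|M_1M_2|)$. If $M_1+M_2\ne0$, it is not STLC$(0)$.
\end{prop}

Its negative part was extended in \cite{GLMP} to systems \eqref{aff} with $m=k=1$, in the form of necessary conditions attached to the first two quadratic brackets. The next theorem gives a condition that is both necessary and sufficient, for all $n$, $m$, $k$ and $V$, with no nondegeneracy assumption.

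\begin{thm}\label{th-nf}
Let $V\subset\RR^k$ be nonempty and compact. The following are equivalent:
\begin{enumerate}
\item[(i)] the model \eqref{model} has no obstruction on $V$;
\item[(ii)] system \eqref{sys} is STLC($V$) with square-root cost;
\item[(iii)] every system of type \eqref{sys} with this model is STLC($V$);
\item[(iv)] the model is STLC($V$).
\end{enumerate}
\end{thm}

With the convention $\inf\emptyset=\infty$, define
\[
q_+=\inf\{q\ge0:\ \text{the model has no obstruction on }V_q\}.
\]
An obstruction on $V_q$ is also one on a slightly larger ball. Hence there is an obstruction on $V_q$ exactly when $q<q_+$.

For a system \eqref{aff} with $m\ge2$, set $q_-=0$. If $m=1$, set
\[
q_-=\inf\{\|v\|:\ c(v)=0\},\qquad c(v)=\pi\,[f_1,[f_1,g_v]](0),
\]
where $[f,g]=Dg\,f-Df\,g$. The affine map $c$ depends only on the model: writing $b=f_1(0)$ and $Q_v(x,u)=P_v(x)+uLx$, one finds
\begin{equation}\label{cv}
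c(v)=2P_v(b)+F_vLb-2LA_vb.
\end{equation}

\begin{thm}\label{th-two}
Consider the systems of type \eqref{aff} that have a given model, and let $q\ge0$.
\begin{enumerate}
\item[(a)] If $q<q_-$, none of them is STLC($q$).
\item[(b)] If $q\ge q_+$, all of them are STLC($q$).
\item[(c)] If $q_-\le q<q_+$ and $q>0$, the model is not STLC($q$), but some polynomial system among them is.
\end{enumerate}
\end{thm}

In particular $q_-\le q_+$. The last theorem describes $q_+$.

\begin{thm}\label{th-alg}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\dim Y=1$. Finitely many operations of linear algebra, independent of the nonempty compact set $V$, either show that there is no obstruction on any $V$, or produce a symmetric matrix $C(v)$, affine in $v$, with the following property. There is an obstruction on $V$ if and only if $C$ is positive definite on all of $V$ or negative definite on all of $V$. (An empty matrix counts as definite.)
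\item[(b)] Let $\|\cdot\|$ be the sup-norm or the Euclidean norm. Then $q_+$ is a semialgebraic function of the coefficients of the model. Its values on models with rational coefficients, of all dimensions, are exactly $\infty$ and the nonnegative real algebraic numbers.
\end{enumerate}
\end{thm}

Thus, in (a), if $v$ is scalar, $\|v\|=|v|$ and $C(0)$ is definite, then $q_+$ is the smallest modulus of a real root of $\det C(v)$, or $\infty$ if there is none.

The heart of the matter is the following alternative, whose proof is postponed to Section~\ref{sec-red}.

\begin{lem}\label{lem-key}
For every model and every nonempty bounded open set $\Omega$, either $D=Y$ or there is an obstruction on $\Omega$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{th-nf}]
Assume (i). Fix $\eps>0$ and take $\Omega=\{\dist(v,V)<\eps\}$. By Lemma~\ref{lem-key}, $D=Y$. Let $d_0,\dots,d_r$ be the vertices of a simplex of $Y$ with $0$ in its interior. By Lemma~\ref{lem-D}(b), there are arbitrarily short strokes with displacements arbitrarily close to these vertices. Run them one after the other, multiplying the ordinary control of the $i$-th one by $\sqrt{s_i}$. The final point is $(0,\sum s_id_i')$, where $d_i'$ is close to $d_i$ and independent of $s$. We may therefore assume that the total duration is less than $\eps$, that the $d_i'$ span $Y$, and that $\sum\bar s_id_i'=0$ for some $\bar s_i>0$.

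On the rest of $[0,\eps]$, use Lemma~\ref{lem-D}(a) to steer $x$ from $0$ to a point $\chi\in X$. The state at time $\eps$ is
\[
\Bigl(\chi,\ \Phi\sum s_id_i'+\OO(|\chi|^2)\Bigr),
\]
with $\Phi$ invertible. As a function of $(s,\chi)$, it vanishes and is a submersion at $(\bar s,0)$.

Apply the same controls to \eqref{resc}. By the implicit function theorem there is $\delta_0\in(0,1)$ such that, for $\lambda\le\delta_0$, any two points of norm at most $\delta_0$ are joined by one of these controls, with $(s,\chi)$ in a fixed bounded set. Use the norm $|x|+|y|$ on $\RR^n$. Given small $z_0,z_1$, not both zero, take $\lambda^2=(|z_0|+|z_1|)/\delta_0$. The rescaled points have norm at most $\delta_0$, so \eqref{sys} steers $z_0$ to $z_1$ with $|u|\le K\lambda$. This proves (ii). The argument applies to every system with this model, so it also proves (iii), which implies (iv).

Now assume that there is an obstruction on $V$. Take $\eps$ as in Lemma~\ref{lem-obs}, and $d\in Y$ with $\langle p,\rho d\rangle<0$. The model cannot go from $0$ to $(0,\lambda^2d)$ in time $\eps$, so (iv) fails. If (ii) held, \eqref{resc} would go from $0$ to $(0,d)$ with controls bounded uniformly as $\lambda\to0$. The solutions of \eqref{model} with these controls are uniformly bounded, and by Gronwall's lemma they would end at $(0,d)+\OO(\lambda)$. This contradicts Lemma~\ref{lem-obs}.
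\end{proof}

\begin{proof}[Proof of Theorem \ref{th-two}]
Part (b) follows from Theorem~\ref{th-nf}, and the claim on the model in (c) from Lemma~\ref{lem-obs}.

(a) Here $m=1$, and we follow the method of \cite{Add}. The compact convex set $c(V_q)$ does not contain $0$. Hence there are $p\in Y^*$ and $c_0>0$ with $\langle p,c(v)\rangle\ge2c_0$ on $V_{q+\eps}$, for small $\eps$. Choose local coordinates, tangent to the identity, in which $f_1$ is the constant field $b$. This changes neither $A_v$, nor $X$, nor $c$, and now $c(v)=\pi D^2g_v(0)(b,b)$.

Consider a solution on $[0,\eps]$ that starts at $0$, with amplitude at most $q+\eps$. It stays in the chart if $\eps$ is small. Let $w(t)=\int_0^tu$ and $\zeta=z-wb$. Then $|w|\le K\eps$ and $\dot\zeta=g_v(\zeta+wb)$, so $\|\zeta\|_{L^2}\le K\eps\|w\|_{L^2}$. The component $y=\pi z$ satisfies
\[
\dot y=F_vy+\tfrac12w^2c(v)+\OO\bigl(|w||\zeta|+|\zeta|^2+|w|^3\bigr).
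\]
Therefore $\langle p,y(\eps)\rangle\ge(c_0-K\eps)\|w\|_{L^2}^2\ge0$, which rules out STLC($q$).

(c) It remains to build a controllable system. We freeze $v=\bar v$, where $\bar v=0$ if $m\ge2$, while $c(\bar v)=0$ and $\|\bar v\|\le q$ if $m=1$. The construction adapts the time-reversal argument of Sussmann \cite{Sus87}.

\emph{Step 1: choice of a control.} Let $s=2n+3$, and let $\mathfrak n$ be the free nilpotent Lie algebra of step $s$ on $E_0,\dots,E_m$. For a control $u$ that takes the values $a^1,a^2,\dots$ during the times $t=(t_1,t_2,\dots)$, define $Z(t)=Z_1(t)+\dots+Z_s(t)\in\mathfrak n$, with $Z_\ell$ of degree $\ell$, by
\[
e^{Z(t)}=\prod_j\exp\Bigl(t_j\bigl(E_0+\textstyle\sum_ia^j_iE_i\bigr)\Bigr).
\]
Krener's theorem \cite{Kre} states that, for a bracket-generating family of vector fields, some composition of flows has full rank at some positive times. As $q>0$, it provides values $|a^j|\le q$ and positive times at which $Z$ is a submersion. This remains true when further pieces are appended.

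Let $\psi$ be the primitive of $u$ that starts at $0$. Append pieces with $|a^j|\le q$ so that $\psi$ ends at $0$, $\psi_1\not\equiv0$ and, if $m\ge2$, $\int\psi_1^2\,\dd\psi_2\ne0$; a triangular loop of $\psi$ can be used to adjust this integral. Then append all the pieces again in reverse order, which doubles the integral. Let $\bar t$ be the resulting list of times. We have $Z_1(\bar t)\in\RR E_0$. The product is a palindrome, so $Z(-\bar t)=-Z(\bar t)$, that is, $Z_\ell(\bar t)=0$ for even $\ell$.

\emph{Step 2: choice of the system.} Substitute $g_{\bar v},f_1,\dots,f_m$ for $E_0,\dots,E_m$. By the Baker--Campbell--Hausdorff formula, the control with times $\tau t$ sends $0$ to
\begin{equation}\label{bch}
\exp\Bigl(\sum_{\ell\le s}\tau^\ell Z_\ell(t)\Bigr)(0)+\OO(\tau^{s+1}),
\end{equation}
uniformly for $t$ near $\bar t$. Let $\nu_\ell$ be the value at $0$ of the field $Z_\ell(\bar t)$. Then $\nu_1=0$, and $\nu_\ell=0$ for even $\ell$. If $\nu_1=\dots=\nu_i=0$ with $2\le i<s$, the point \eqref{bch} for $t=\bar t$ is $\tau^{i+1}\nu_{i+1}+\OO(\tau^{i+2})$.

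Let $\sigma$ be a linear form equal to $1$ on $f_1(0)$ and to $0$ on the other $f_j(0)$. Along the trajectory, $\sigma(z)=\tau\psi_1(\cdot/\tau)+\OO(\tau^2)$. A term $\sigma(z)^ih$, with $h\in\RR^n$, does not affect the values at $0$ of brackets of length at most $i$. If it is added to $g_0$, the final point moves by $\tau^{i+1}h\int\psi_1^i+\OO(\tau^{i+2})$. Hence $\nu_{i+1}$ increases by $h\int\psi_1^i$, and $\ad_{f_1}^ig_{\bar v}(0)$ increases by $i!\,h$. If it is added to $f_2$, then $\nu_{i+1}$ increases by $h\int\psi_1^i\,\dd\psi_2$.

Starting from the model, add one such term for each $i=2,\dots,2n+2$ in turn.
\begin{itemize}
\item For $i=2$ and $m\ge2$, add it to $f_2$ so that $\nu_3=0$.
\item For $i=2$ and $m=1$, the vector $\nu_3$ is a combination of $[f_1,[f_1,g_{\bar v}]](0)$ and $A_{\bar v}^2f_1(0)$, so it lies in $X$. Add the term to $g_0$, with $h\in X$, so that $\nu_3=0$.
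\item For $i=2j+1$, add it to $g_0$ so that $\ad_{f_1}^ig_{\bar v}(0)$ is the $j$-th basis vector of $\RR^n$.
\item For even $i\ge4$, add it to $g_0$ so that $\nu_{i+1}=0$. This is possible as $\int\psi_1^i>0$.
\end{itemize}
None of these terms changes the model. At the end, $\nu_1=\dots=\nu_s=0$.

\emph{Step 3: controllability.} For $\theta$ in the closed unit ball of $\RR^n$ and small $\tau$, a local section of the submersion $Z$ gives times $t$ near $\bar t$, continuous in $\theta$, such that
\[
Z(t)=Z(\bar t)+\sum_{j=1}^n\tau^{s-2j-2}\,\theta_j\,\ad_{E_1}^{2j+1}E_0 .
\]
The field in \eqref{bch} is then $\OO(\tau)$ in $C^1$ near $0$, and its value at $0$ is $\tau^s\theta$. So the final point is $\tau^s\theta+\OO(\tau^{s+1})$. Fix $\tau$ small. For $z_0$ close enough to $0$, the same control sends $z_0$ within $\tau^s/2$ of $\tau^s\theta$. By Brouwer's theorem, every $z_1$ with $|z_1|\le\tau^s/2$ is reached from $z_0$, in a time $\OO(\tau)$ and with amplitude at most $q$. To obtain the exact duration $\eps$, go from $z_0$ to $0$, wait, and go to $z_1$.
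\end{proof}

\section{Reduction of the model}\label{sec-red}

We prove Lemma~\ref{lem-key} by removing, one layer at a time, the controls that enter the model linearly. Since $v$ may switch arbitrarily fast, the changes of variables must not depend on $v$. This is made possible by the next lemma. Consider the subspace
\[
U_0=\{u_0\in U:\ Q_v(0,u+u_0)=Q_v(0,u)\ \text{for all }u\in U,\ v\in\RR^k\}.
\]

\begin{lem}\label{lem-leg}
If $Y\neq\{0\}$ and $N=\{0\}$, there is a nonzero $p\in Y^*$ such that $\langle p,Q_v(0,u)\rangle>0$ for all $v\in\Omega$ and $u\notin U_0$.
\end{lem}

\begin{proof}
The closed convex cone $D$ contains no line, so some $p\ne0$ is positive on $D\setminus\{0\}$. Fix $u_0\in U$. By Lemma~\ref{lem-D}(c), the affine function $v\mapsto\langle p,Q_v(0,u_0)\rangle$ is nonnegative on the open set $\Omega$. Suppose that it vanishes at a point of $\Omega$. Then it vanishes identically, and so $Q_v(0,u_0)=0$ for all $v\in\Omega$. For $u\in U$ and $v\in\Omega$, we can now write $Q_v(0,u+su_0)=Q_v(0,u)+s\beta$. This vector lies in $D$ for every real $s$. Hence $\pm\beta\in D$, and $\beta=0$. Since $\beta$ is affine in $v$, it vanishes for all $v$, and $u_0\in U_0$.
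\end{proof}

Write $U=\bar U\oplus U_0$ and $u=\bar u+u_0$. Then
\[
Q_v(x,u)=Q_v(x,\bar u)+L_v(u_0)\,x,
\]
where $L_v(u_0):X\to Y$ is linear, and depends linearly on $u_0$ and affinely on $v$. Let $\mathfrak g$ be the linear span of the pairs $(B_vu_0,L_v(u_0))$ for $u_0\in U_0$ and $v\in\RR^k$. The pairs with $v\in\Omega$ already span it; we call them generators. Consider the following conditions, which do not involve $\Omega$:
\begin{enumerate}
\item[(G1)] $Lb'=L'b$ for all $(b,L)$ and $(b',L')$ in $\mathfrak g$;
\item[(G2)] if $(0,L)\in\mathfrak g$, then $L=0$.
\end{enumerate}

\begin{lem}\label{lem-red}
\leavevmode
\begin{enumerate}
\item[(a)] If \textup{(G1)} or \textup{(G2)} fails, then $N\ne\{0\}$.
\item[(b)] If both hold and $U_0\ne\{0\}$, there is a \emph{reduced model}, independent of $\Omega$, with the same space $Y$ and a smaller value of $\dim X+\dim U$. Its cone $D'$ is contained in $D$. Any obstruction of the reduced model gives an obstruction of the original one on the same set.
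\end{enumerate}
\end{lem}

\begin{proof}
(a) The time-one flow of the field $(b,Lx)$ is
\[
J_{b,L}(x,y)=\bigl(x+b,\ y+Lx+\tfrac12Lb\bigr).
\]
Applying the control $(u_0/t,v)$ during a time $t\to0$ shows that $a\rightsquigarrow J_{b,L}(a)$ for every point $a$ and every generator $(b,L)$. One computes
\begin{gather*}
J_{b',L'}\circ J_{b,L}=J_{b+b',L+L'}+\bigl(0,\tfrac12(L'b-Lb')\bigr),\\
J_{-b',-L'}\circ J_{-b,-L}\circ J_{b',L'}\circ J_{b,L}(0)=(0,\,L'b-Lb').
\end{gather*}
By the second formula, used in both orders, $L'b-Lb'\in N$ for any two generators. By bilinearity, $N\ne\{0\}$ if (G1) fails. If (G1) holds, the first formula gives
\begin{equation}\label{jump}
a\rightsquigarrow J_{b,L}(a)\qquad\text{for all points }a\text{ and all }(b,L)\in\mathfrak g.
\end{equation}
In that case, let $(0,L)\in\mathfrak g$ and $x\in X$. Using Lemma~\ref{lem-D}(a), steer the first component from $0$ to $x$ in time $t$, apply $J_{0,sL}$, and steer it back to $0$ in time $t$. This gives $(0,y_0+s\Phi Lx)\in\Reach_{3t}(0)$, where $y_0$ and $\Phi=I+\OO(t)$ do not depend on $s$. Multiply $u$ by $|s|^{-1/2}$, let $s\to\pm\infty$, and then let $t\to0$. We obtain $\pm Lx\in D$. So $N\ne\{0\}$ if (G2) fails.

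(b) By (G2), $\mathfrak g=\{(b,L_b):b\in X_1\}$ for a subspace $X_1\subset X$ and a linear map $b\mapsto L_b$. Write $X=X_1\oplus X_2$ and $x=x_1+x_2$, and let $\pi_2x=x_2$. Define
\[
\Gamma(x)=-L_{x_1}x_2-\tfrac12L_{x_1}x_1,\qquad y'=y+\Gamma(x).
\]
By (G1), $\dd\Gamma(x)\,b=-L_bx$ for $b\in X_1$. Hence $u_0$ disappears from the equations for $x_2$ and $y'$:
\begin{equation}\label{reduced}
\begin{aligned}
\dot x_2&=\pi_2(A_vx+B_v\bar u),\\
\dot y'&=F_vy'+Q_v(x,\bar u)-F_v\Gamma(x)+\dd\Gamma(x)(A_vx+B_v\bar u).
\end{aligned}
\end{equation}
The reduced model is \eqref{reduced}, with state $(x_2,y')$ and ordinary control $(x_1,\bar u)$. Its coefficients are affine in $v$, and $\dim X+\dim U$ has decreased by $\dim U_0$. It satisfies \eqref{min}: if $E\subset X_2$ is the span that occurs in this condition, then $X_1\oplus E$ is stable under the $A_v$ and contains the ranges of the $B_v$, so $E=X_2$. An obstruction of \eqref{reduced}, written in the variables $(x,y,u)$, is an obstruction of \eqref{model}.

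It remains to compare the cones. In the coordinates $(x_1,x_2,y')$, the map $J_{b,L_b}$ adds $b$ to $x_1$ and changes nothing else. So \eqref{jump} allows us to reset $x_1$ at will. Let $(x_1,\bar u,v)$ be a constant control of the reduced model, with $v\in\Omega$, and let $G$ be the corresponding vector field. In the original model, set the first coordinate to $x_1$, apply $(\bar u,v)$ during a time $h$, and reset this coordinate. The point $a=(x_2,y')$ becomes $a+hG(a)+\OO(h^2)$, locally uniformly in $a$. This is a consistent one-step scheme, so $j$ steps of size $t/j$ converge to $e^{tG}(a)$. It follows that, if the reduced model reaches $(x_2,y')$ from $0$ in time less than $t$, then $(0,x_2,y')\in\Reach_t(0)$. As $\Gamma(0)=0$, this gives $D'\subset D$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-key}]
We argue by induction on $\dim X+\dim U+\dim Y$. There is nothing to prove if $Y=\{0\}$, so assume $Y\neq\{0\}$.

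Suppose that $N\ne\{0\}$. By Lemma~\ref{lem-D}(d), the model induces a model in which $Y$ is replaced by $Y/N$. An obstruction of this quotient is also one of the original model. If the quotient has none on $\Omega$, its cone is $Y/N$ by induction. Let $d\in Y$. Lemma~\ref{lem-D}(b), applied to the quotient, gives arbitrarily short strokes with displacement $d+d_0+e$, where $d_0\in N$ and $e$ is arbitrarily small. Since $(0,d+d_0+e)\rightsquigarrow(0,d+e)$, we get $d\in D$. Hence $D=Y$.

Suppose that $N=\{0\}$. If $U_0=\{0\}$, Lemma~\ref{lem-leg} gives an obstruction on $\Omega$, with $\xi=x$, $w=u$ and $\eta=y$. Otherwise, Lemma~\ref{lem-red} gives a reduced model with $D'\subset D\ne Y$. By induction it has an obstruction on $\Omega$, and so does the original model.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-alg}]
By Lemma~\ref{lem-obs}, an obstruction on a compact set $V$ forces $D\ne Y$ when $\Omega$ is a small enough neighbourhood of $V$.

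(a) Replace the model by its reduced model as long as $U_0\ne\{0\}$ and (G1), (G2) hold. This process ends. The cone $D^*$ of the last model is contained in $D$. If (G1) or (G2) fails for the last model, then $D^*$ contains a line. So $D=Y$ for every $\Omega$, and there is no obstruction.

Otherwise the last model has $U_0=\{0\}$. Identify $Y$ with $\RR$, and let $C(v)$ be the matrix of its form $Q_v(0,\cdot)$. If $C$ or $-C$ is positive definite on $V$, the last model has an obstruction on $V$, and so does the original one. Conversely, an obstruction on $V$ gives $D^*\ne Y$ for some $\Omega\supset V$. Then $D^*$ contains no line, and Lemma~\ref{lem-leg} shows that $C$ or $-C$ is positive definite on $\Omega$.

(b) The spaces in Definition~\ref{def-obs} have dimension at most $n+m$. So the existence of an obstruction on $V_q$ is a first-order formula over the reals, in $q$ and the coefficients of the model. By the Tarski--Seidenberg theorem, $q_+$ is semialgebraic, and it is algebraic or infinite for rational coefficients.

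The values $0$ and $\infty$ are obtained for $\dot x=u$ with $\dot y=vx^2$ and $\dot y=x^2$ respectively. Let $\alpha>0$ be algebraic of degree $r$, and let $M$ be the companion matrix of the minimal polynomial of $1/\alpha$. The eigenvalue $1/\alpha$ is simple, so it has a right eigenvector $e$ and a left eigenvector $p$ with $\langle p,e\rangle=1$. Consider the bases $h_1,\dots,h_r$ of $\RR^r$ such that $\langle p,h_i\rangle>0$ for all $i$ and $e$ has positive coordinates. They form a nonempty open set, so one of them is rational. For this basis, take the model
\[
\dot x_i=u_i\quad(1\le i\le r),\qquad \dot y=(I+vM)\sum_{i=1}^rx_i^2\,h_i .
\]
We have $\langle p,\dot y\rangle=(1+v/\alpha)\sum x_i^2\langle p,h_i\rangle$. This is an obstruction on $[-q,q]$ for $q<\alpha$, with $\Xi=\{0\}$, $w=x$ and $\eta=y$. Now let $\Omega\supset[-\alpha,\alpha]$. Lemma~\ref{lem-D}(c), applied to the reduced model, gives $(I+vM)h_i\in D$ for $v\in\Omega$. Taking $v=0$ gives $h_i\in D$. Taking $v<-\alpha$ and a positive combination gives $-e\in D$. Hence $D=Y$, and $q_+=\alpha$.
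\end{proof}

\subsection*{Two examples}
Consider \eqref{aff} with $m=1$, $\dim Y=1$ and $c\not\equiv0$. In the first reduction, $X_1=\RR b$, $\Gamma(b)=-\frac12Lb$ and $\dd\Gamma(b)=-L$. By \eqref{cv} and \eqref{reduced}, the process stops there with $C(v)=c(v)/2$. Hence $q_-=q_+$, and the model determines the exact threshold. The swimmer of Proposition~\ref{prop-old} is of this kind, and the zero of $c$ has modulus $\kappa|M_1+M_2|/|M_1M_2|$ \cite{GLMP,Mor}. It is therefore STLC($q$) exactly when $q$ is at least this number. This agrees with \cite{Mor}, where controllability around that value of $H_\parallel$ was proved.

The threshold need not be visible when $v$ is frozen. Consider
\[
\dot x_1=u,\qquad\dot x_2=x_1,\qquad\dot x_3=vx_1,\qquad
\dot y=x_2^2+x_3^2+v\,(x_2^2+2x_2x_3).
\]
For any constant $v$, solutions starting at $0$ satisfy $\dot y=(1+v+3v^2)x_2^2\ge0$. However, two reductions give $C(v)=\left(\begin{smallmatrix}1+v&v\\v&1\end{smallmatrix}\right)$, with determinant $1+v-v^2$. So this system is STLC($q$) exactly when $q\ge(\sqrt5-1)/2$. Here $q_-=0$.

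\section{Conclusion}

At second order, the mechanism found in \cite{Add} is the only one: a model that is not STLC($q$) has a factor of the form \eqref{nf}--\eqref{pos} on $V_q$. For systems \eqref{aff} and $q>0$, the numbers $q_-$ and $q_+$ contain all that the model says about STLC($q$).

Without parametric controls, quadratic obstructions go back to Sussmann \cite{Sus83}. Linear systems driving a quadratic drift were studied by Brockett \cite{Bro}, and the scalar-input case was classified by Beauchard and Marbach \cite{BM}. Gherdaoui \cite{Ghe} obtained necessary conditions for several inputs; see \cite{Mar} for a survey. With a parametric control, the closest work is \cite{GLMP}, and Theorem~\ref{th-two}(a) is a mild extension of its first theorem. The papers \cite{BM,Ghe,GLMP} also show that certain higher quadratic drifts persist for the full system when derivatives of $u$ are small, a question not treated here. We are not aware of an earlier necessary and sufficient second-order condition that accounts for the amplitude of the parametric controls in general systems.

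Several tools above are classical. The change of variables in Lemma~\ref{lem-red} is Goh's transformation \cite{Goh}. The relation $\rightsquigarrow$ belongs to the saturation method of Jurdjevic and Kupka \cite{JK}, recently applied to quadratic brackets with unbounded controls in \cite{BP}. The passage from the model to the system is the power series method \cite[Ch.~8]{Cor}. The competition between brackets of equal length under a bound on the control, used in Theorem~\ref{th-two}(c), appears in \cite{Kaw,Dmi}. What allows Goh's transformation to be iterated with a bounded switching $v$ is Lemma~\ref{lem-leg}: the degenerate directions do not depend on $v$ when $v$ ranges over an open set.

That lemma uses the margin $\eps$ in the definition of STLC($q$), which cannot simply be dropped. For instance, $\dot x=u$, $\dot y=(1+v)x^2$ is STLC($1$), but is not controllable under the exact bound $|v|\le1$. We have not determined what happens under the exact bound at the threshold, nor treated the case $q=0$ of Theorem~\ref{th-two}(c).

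\end{document}
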